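# Nonuniform Learnability in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Benedek and Itai characterized the nonuniformly learnable concept classes and asked which of them can be learned in a fixed polynomial time. It is shown that a polynomial of fixed degree suffices for learning from the optimal number of examples. Any procedure that, given $d$ points, names one labeling which the target does not have is turned into a learner that needs $O((d+\log(1/\delta))/\varepsilon)$ examples and runs in polynomial time of degree independent of $d$. For the one-inclusion method the degree grows linearly with $d$. Consequently, an arbitrary weak learner with $m$ examples and advantage $\gamma$ can be boosted in polynomial time with no factor $\log(1/\varepsilon)$ in the sample size. For small $\varepsilon$ the sample size is $O((m/\gamma+\log(1/\delta))/\varepsilon)$, which is optimal. The classes of languages that are nonuniformly learnable in polynomial time are characterized. The best learning curve of a polynomial-time learner is shown to be exponential, of order $1/n$, or arbitrarily slow.

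## 1. INTRODUCTION

In Valiant's model [26], a concept class of VC-dimension $d$ can be learned with error $\varepsilon$ and confidence $1-\delta$ from $\Theta((d+\log(1/\delta))/\varepsilon)$ examples [8, 14, 17]. Benedek and Itai [6] let the number of examples vary with the target, and proved that the learnable classes are then the countable unions of classes of finite dimension. Hanneke, Moran, and Thiessen [18] showed that every such class can be learned with expected error $O(1/n)$ from $n$ examples. These results ignore computation. The paper [6] ends by asking for the classes whose learning time is a fixed polynomial in the size of the target and the error parameters.

When the concepts are languages, the model of [6] requires a number of examples that does not grow with the length of the strings. This makes it hard to be economical in both time and examples. The optimal learners of [17, 20, 11] pay for the dimension of the class from which their hypotheses are drawn. On strings of unbounded length this dimension may be infinite, even for an efficient learner that needs very few examples.

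Two methods avoid this cost. Boosting [23, 15] is efficient, but loses logarithmic factors in $1/\varepsilon$; the argument of da Cunha, Larsen, and Ritzert [10] leaves one such factor. The one-inclusion method [19, 1] loses nothing, but constructs a graph that may have $n^{\Omega(d)}$ vertices. In a nonuniformly learnable class $d$ is typically unbounded, so no fixed polynomial bounds its time.

We show that both goals can be met together. A *$d$-witness* is a procedure that, given $d$ points, names a labeling of them different from that of the target. Our main result, Theorem 2, converts a $d$-witness into a learner with error $O((d+\log(1/\delta))/n)$ that uses $(2d)^{O(d^2)}n^6$ operations. The new ingredient is a search procedure. Given $O(d)$ known mistakes of a hypothesis, it produces a short list that is likely to contain a further, unknown mistake.

This has three consequences.

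* Every weak learner can be boosted without a factor $\log(1/\varepsilon)$, in time polynomial in all the parameters (Section 5).
* A class is nonuniformly learnable in polynomial time if and only if it is a countable union of classes with witnesses of a common time exponent. In that case $O((s(c)+\log(1/\delta))/\varepsilon)$ examples suffice for a suitable size $s(c)$ (Section 6).
* The three possible learning curves found by Bousquet *et al.* [9] for computationally unrestricted learners are also the only ones in polynomial time, with different boundaries between the cases (Section 7).

Our characterization answers the question of [6] when the size measure may be chosen. It does not decide whether a prescribed measure, such as formula length, is polynomially related to a suitable one. Also, our hypotheses need not belong to the concept class, and they call the witness or the weak learner when they are evaluated.

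Witnesses have been studied under several names. Languages with deterministic polynomial-time witnesses are the approximable, or membership comparable, sets of complexity theory [2, 5, 21]. Bousquet *et al.* [9] combine witnesses with the one-inclusion method. Sterkenburg [24] and Delle Rose *et al.* [13] use computable witnesses to characterize computable learning. For a prescribed size measure, Vadhan [25] showed that efficient learning is equivalent to efficient refutation of random labels.

The closest algorithmic work is that of Daskalakis and Golowich [12], who approximate the one-inclusion method with polynomially many calls to a consistency oracle. Their sample size is $\tilde O(d^3/\varepsilon)$ at constant confidence. Alon *et al.* [3] showed that a partial concept class of finite dimension need not extend to a total class of finite dimension. Thus one cannot expect to reduce our problem to finding consistent hypotheses in a class of small dimension.

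## 2. DEFINITIONS

Let $X=\{0,1\}^*$. A *concept* is a function $c\colon X\to\{0,1\}$, not necessarily recursive. A *learner* is a randomized algorithm $f$ that receives a labeled sample and a point $x$, always halts, and returns a bit. Fixing the sample and the random tape gives a *hypothesis* $h\colon X\to\{0,1\}$. Its *error* under a distribution $D$ is
$$\mathrm{er}(h)=D\{x:h(x)\ne c(x)\}.$$
We write $\mathrm{er}_f(c,D,n)$ for the expected error on $n$ independent examples drawn from $D$ and labeled by $c$.

An algorithm has *exponent* $a\ge1$ if it runs in time $O(\ell^a)$ on all inputs of total length $\ell$. The implied constant is arbitrary. Algorithms may draw uniform integers from a finite range; fair coins simulate this with exponentially small error. When we count *operations*, comparing or copying an example counts as one, and so does a call to a given subroutine.

*Nonuniform learnability in polynomial time.* A class $C$ is *nonuniformly learnable in polynomial time* if some polynomial-time learner has the following property. For every $c\in C$ and $\varepsilon,\delta>0$ there is an $l(\varepsilon,\delta,c)$ such that, for every $D$ and every $n\ge l(\varepsilon,\delta,c)$, the error on $n$ examples is at most $\varepsilon$ with probability at least $1-\delta$.

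*Weak learners.* A learner $W$ is an *$(m,\gamma)$-weak learner* for $c$ if $\mathrm{er}_W(c,D,m)\le\frac12-\gamma$ for every $D$. Here $m\ge1$ and $\gamma>0$.

*Witnesses.* Let $g$ be a randomized algorithm that maps each $d$-element set $J\subseteq X$ to a labeling $g(J)\in\{0,1\}^J$. It is a *$d$-witness* for $c$ if
$$\Pr\bigl(g(J)=c|_J\bigr)\le 2^{-d-1}\qquad\text{for every }J.$$
An *exact* witness is a function $g$ with $g(J)\ne c|_J$ for every $J$. A witness for a class is a witness for each of its members. Some labeling of $J$ is returned with probability at least $2^{-d}$, so a class with a $d$-witness has VC-dimension less than $d$.

EXAMPLE 1. Let strings name rational numbers. The unions of $j$ intervals with real endpoints have an exact $(2j+1)$-witness: sort the points and label them $1,0,1,\dots,0,1$.

EXAMPLE 2. A *selector* for a language picks one of two given strings, and picks a member of the language whenever at least one of the two is a member. This gives an exact 2-witness. On $d$ strings, at most $d+1$ labelings agree with a selector. Hence a Boolean combination of $j$ languages with selectors has a $d$-witness as soon as $2^d>(d+1)^j$. A selector need not be transitive, so a labeling that agrees with it on a sample may have no such extension to a larger set.

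## 3. PREVIOUS RESULTS—THE ONE-INCLUSION METHOD

The *one-inclusion graph* of $H\subseteq\{0,1\}^Z$ joins two members of $H$ if they differ at exactly one point.

THEOREM 1 [22, 19]. *Let $Z$ be finite and let $H\subseteq\{0,1\}^Z$ have VC-dimension less than $d$. Then:*

1. $|H|\le\sum_{i<d}\binom{|Z|}{i}$.
2. *The one-inclusion graph of $H$ has an orientation with all out-degrees less than $d$. It can be found in time polynomial in $|H|$ and $|Z|$.*

Let $g$ be any function assigning a labeling to each $d$-element set. For finite $Z$ put
$$H(Z)=\{y\in\{0,1\}^Z: y|_J\ne g(J)\text{ for all }J\subseteq Z,\ |J|=d\}.$$
The dimension of $H(Z)$ is less than $d$. If $g$ is an exact witness for $c$, then $c|_Z\in H(Z)$. The next two lemmas are known in substance, and we prove them in the form we need.

LEMMA 1 (cf. [19, 9]). *There is a rule that predicts from $M$ examples in $(M+2)^{O(d)}$ operations. If $g$ is an exact witness for the target, its expected error is at most $d/(M+1)$ under every distribution.*

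*Proof.* If $x$ occurs in the sample, return its label. Otherwise let $Z$ consist of $x$ and the sample points. Construct $H(Z)$ by adding one point at a time; Theorem 1 bounds every intermediate set. Orient its graph as in Theorem 1, in a way that depends only on $Z$. If one member of $H(Z)$ agrees with the sample, predict by it. If two do, predict by the head of the edge between them. If none does, return 0.

Among any $M+1$ examples, each one that is predicted wrongly from the other $M$ accounts for a different edge leaving $c|_Z$. There are at most $d$ such edges, and the bound follows by symmetry. ∎

The next lemma combines a resampling device (see [4]) with the martingale argument of Aden-Ali *et al.* [1].

LEMMA 2. *Let $n\ge2$, and suppose that $\mathrm{er}_f(c,D,t)\le\kappa/t$ for all $D$ and all $n/2\le t<n$. Given $n$ examples, a majority vote of fewer than $n$ runs of $f$ has error $O((\kappa+\log(1/\delta))/n)$ with probability at least $1-\delta$, for every $D$ and $\delta$.*

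*Proof.* Let the sample points be $x_1,\dots,x_n$. For $n/2\le t<n$, draw $t$ examples with replacement from the first $t$, and let $h_t$ be the hypothesis of $f$ on them, with a fresh random tape. Let $\zeta_t$ indicate that $h_t$ errs at $x_{t+1}$.

Given the sample, the $\zeta_t$ are independent. Their conditional means $p_t$ depend only on $x_{t+1}$ and the multiset $\{x_1,\dots,x_t\}$. Let $\mathcal G_t$ be generated by the multiset $\{x_1,\dots,x_{t+1}\}$ and by $x_{t+2},\dots,x_n$.

Apply the assumption to the uniform distribution on the first $t+1$ examples. The test index differs from all $t$ training indices with probability $(1-1/(t+1))^t\ge1/e$. Conditioning on this event gives $\mathbb E[p_t\mid\mathcal G_t]\le e\kappa/t$. Every $p_{t'}$ with $t'>t$ is $\mathcal G_t$-measurable. Integrating in increasing order of $t$, and using $\sum_t1/t\le1$, we get
$$\mathbb E\exp\Bigl(\sum_t\zeta_t\Bigr)=\mathbb E\prod_t\bigl(1+(e-1)p_t\bigr)\le e^{5\kappa}.$$

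On the other hand, given $h_t$ and the past, $\zeta_t$ has mean $\mathrm{er}(h_t)$. Therefore
$$\mathbb E\exp\sum_t\bigl(\mathrm{er}(h_t)/2-\zeta_t\bigr)\le1.$$
By the Cauchy–Schwarz inequality, $\mathbb E\exp(\sum_t\mathrm{er}(h_t)/4)\le e^{5\kappa/2}$. Hence $\sum_t\mathrm{er}(h_t)\le10\kappa+4\ln(1/\delta)$ with probability at least $1-\delta$. The error of the majority is at most twice the average error. ∎

## 4. OPTIMAL LEARNING FROM A WITNESS

THEOREM 2. *There is a learner that, given $d$, access to $g$, and $n$ examples, predicts in*
$$(2d)^{O(d^2)}\,n^6$$
*operations. If $g$ is a $d$-witness for the target, then for every $D$ and $\delta$, with probability at least $1-\delta$, its error is*
$$O\!\left(\frac{d+\log(1/\delta)}{n}\right).$$
*All implied constants are absolute. The bound on the operations holds whether or not $g$ is a witness.*

The learner improves a hypothesis $h$ in phases. Each phase finds a small region that contains most of the mistakes of $h$, and applies Lemma 1 inside it. Few examples from that region are needed, so Lemma 1 is affordable there. The difficulty is to find the region using only $O(d)$ mistakes of $h$, since mistakes are the expensive examples.

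Until the end of Lemma 4, $g$ is a fixed function. Put
$$k=1024d,\qquad r=k/16.$$
For a $k$-tuple $\mathbf b$, let $\mathbf b_{-i}$ be the tuple with its $i$th entry deleted, and let $\mathbf b[i\to z]$ be the tuple with that entry replaced by $z$. Entries may repeat.

LEMMA 3. *For $N\ge k$ there are an integer $K=(d\log N)^{O(d)}$ and a randomized procedure with the following properties. Its input is a set $Z$ of at most $N$ points, the values of a hypothesis $h$ on $Z$, and a tuple $\mathbf u\in Z^{k-1}$. Its random seed is drawn independently of the input.*

1. *It returns a set $L(Z,\mathbf u)\subseteq Z$ of size at most $K$, in $(d\log N)^{O(d)}N^2$ operations.*
2. *Suppose that $g$ is an exact witness for $c$, that $h$ errs on at most $k$ points of $Z$, and that $h$ errs on every entry of $\mathbf b\in Z^k$. Then*
$$\mathbb E\,\bigl|\{i:b_i\notin L(Z,\mathbf b_{-i})\}\bigr|\le k/8.$$

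*Proof.* For $\mathbf v\in Z^k$ define
$$G(\mathbf v)=\bigl\{(y(v_i)\oplus h(v_i))_{i\le k}: y\in H(\{v_1,\dots,v_k\})\bigr\}\subseteq\{0,1\}^k.$$
This set can be computed in $2^{O(d)}$ operations. By Theorem 1, $|G(\mathbf v)|\le(ek/d)^d<2^{12d}$. If $g$ is an exact witness, then $G(\mathbf v)$ contains the *error vector* $(c(v_i)\oplus h(v_i))_{i\le k}$.

*The seed.* List $Z$ in lexicographic order and pad the list with blanks to length $N$. Let $T=(17k^2)^rN$. The seed has the following independent parts:

* a set $Y\subseteq\{0,1\}^k$, containing each vector independently with probability $2^{-32d}$;
* $r$ sequences, each of $T$ independent uniform positions in the list.

*Plans and tests.* A *plan* is a sequence $\sigma=((i_1,t_1),\dots,(i_j,t_j))$ with $0\le j\le r$. Its coordinates $i_1,\dots,i_j\in\{1,\dots,k\}$ are distinct, and its budgets $t_1,\dots,t_j$ are powers of two between 1 and $T$. Each plan defines a test of tuples.

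The empty plan accepts $\mathbf v$ if $\mathbf v$ contains no blank and $G(\mathbf v)\cap Y=\emptyset$. One execution of this test is called a *step*.

Let $\sigma$ have length $j\ge1$ and consist of $\tau$ followed by $(i,t)$. Its test of $\mathbf v$ is as follows.

1. Test $\mathbf v$ by $\tau$. If $\tau$ rejects, reject.
2. For the successive list entries $z$ named by the $j$th random sequence, test $\mathbf v[i\to z]$ by $\tau$. Accept if these tests succeed for $k+1$ distinct points $z$ within a total of $t$ steps. Otherwise stop after $t$ steps and reject.

Every test takes at least one step, so the sequence is long enough. The test depends on the seed only through $Y$ and the first $j$ sequences. Its number of steps satisfies
$$\mathrm{cost}_\sigma(\mathbf v)\le\mathrm{cost}_\tau(\mathbf v)+t\cdot\mathbf 1[\tau\text{ accepts }\mathbf v].\tag{1}$$
In particular, no test takes more than $1+rT$ steps.

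*The list.* For every plan $\sigma$ and position $i\le k$, compute the set of all $z\in Z$ such that $\sigma$ accepts $\mathbf u$ with $z$ inserted at position $i$. Let $L(Z,\mathbf u)$ be the union of those sets that have at most $2k$ elements. There are at most $(1+k(1+\log_2T))^r=(d\log N)^{O(d)}$ plans. This proves part 1.

Now make the assumptions of part 2. A *face* is the set of the $2^r$ vectors that equal 1 outside some given set of $r$ coordinates. Call $Y$ *good* if it meets every face and is disjoint from $G(\mathbf b)$. The probability that it is not good is at most
$$2^k\exp(-2^{32d})+2^{-20d}<\tfrac1{32}.$$
Fix a good $Y$.

*No plan of length $r$ accepts $\mathbf b$.* Suppose that a plan accepts $\mathbf v$, and let $I$ be any subset of its coordinates. We claim that the entries of $\mathbf v$ in $I$ can be replaced by points where $h$ is correct, so that the empty plan accepts the result.

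We use induction on the length, the empty plan being trivial. Let the plan be $\tau$ followed by $(i,t)$. If $i\notin I$, apply the induction hypothesis to $\tau$ and $\mathbf v$. If $i\in I$, then $\tau$ accepts $\mathbf v[i\to z]$ for $k+1$ distinct points $z$, and $h$ is correct on at least one of them. Apply the induction hypothesis to that tuple and to $I\setminus\{i\}$. This proves the claim.

For $\mathbf v=\mathbf b$, the resulting tuple has error vector 0 on $I$ and 1 elsewhere. Since the empty plan accepts the tuple, this vector is not in $Y$. An accepting plan of length $r$ would therefore give a face disjoint from $Y$, which is impossible.

*Growing a plan for $\mathbf b$.* The following construction is used only in the analysis. Begin with the empty plan, which accepts $\mathbf b$. Suppose that the current plan $\tau$ has length $j<r$ and accepts $\mathbf b$. For each coordinate $i$ not in $\tau$, put
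$$S_i=\{z\in Z:\tau\text{ accepts }\mathbf b[i\to z]\},\qquad w_i=\sum_z\mathrm{cost}_\tau(\mathbf b[i\to z]),$$
where the sum is over all $N$ list entries. Call such a coordinate *heavy* if $|S_i|>2k$.

If no coordinate is heavy, stop. Otherwise choose a heavy $i$ that minimizes $\rho=w_i/|S_i|$. Let $t$ be the least power of two with $t\ge8k^2\rho$, and append $(i,t)$ to $\tau$. The construction *fails* if the new plan rejects $\mathbf b$.

We first check that $t\le T$. We show by induction that, at length $j$, every heavy coordinate $i'$ satisfies
$$w_{i'}\le(17k^2)^jN.\tag{2}$$
At length zero $w_{i'}=N$. Extending the plan can only shrink $S_{i'}$, so a coordinate that is heavy after the extension was heavy before it. By (1) and the minimality of $\rho$, its new total cost is at most
$$w_{i'}+t|S_{i'}|\le w_{i'}+16k^2\rho\,|S_{i'}|\le17k^2w_{i'}.$$
This proves (2), and it gives $t\le16k^2w_i\le T$. Thus each level of the recursion costs a factor $17k^2$, where an exhaustive search would cost a factor $N$.

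Next we bound the probability of failure. The pair $(i,t)$, the set $S_i$, and all costs under $\tau$ are determined by $Y$ and the first $j$ sequences. The next sequence is independent of these. Imagine it continued indefinitely. The expected number of draws needed to see $k+1$ distinct members of $S_i$ is at most
$$\frac{(k+1)N}{|S_i|-k}\le\frac{4kN}{|S_i|}.$$
A draw costs $w_i/N$ steps on average. By Wald's identity, the expected cost of the search is at most $4k\rho$. By Markov's inequality, the cost exceeds $t$ with probability at most $1/(2k)$. There are at most $r$ attempted extensions, so the construction fails with probability at most $r/(2k)=1/32$.

If the construction does not fail, it cannot reach length $r$. It therefore stops at a shorter plan with no heavy coordinate. For every $i$ outside this plan we have $b_i\in S_i$ and $|S_i|\le2k$. Moreover, $S_i$ is one of the sets computed for $L(Z,\mathbf b_{-i})$. Hence $b_i\in L(Z,\mathbf b_{-i})$ for all but at most $r$ coordinates. The expectation in part 2 is at most $r+k/32+k/32=k/8$. ∎

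LEMMA 4. *From a hypothesis $h$ and $3N$ fresh examples one can construct a hypothesis $h'$ such that, if $g$ is an exact witness for the target,*
$$\mathbb E\,\mathrm{er}(h')\le\frac{\mathrm{er}(h)}4+\frac{2k}N.$$
*Evaluating $h'$ takes one evaluation of $h$ and $B=(d\log(N+k))^{O(d^2)}N^2$ further operations. The construction takes $3N$ evaluations of $h$ and $O(NB)$ further operations.*

*Proof.* Use Lemma 3 with $N+k$ in place of $N$, and draw its seed once. Let $E$ be the set on which $h$ errs, and let $p=D(E)$. Evaluate $h$ on all the examples, store the values, and divide the examples into three batches of size $N$.

1. Let $\mathbf u$ consist of the first $k-1$ examples of the first batch that lie in $E$. If there are fewer, return $h'=h$.
2. Let $P$ be the set of points of the second batch that lie outside $E$. For $x\in X$ let $Z_x=P\cup\{u_1,\dots,u_{k-1},x\}$, and define
$$V=\{x\notin P:x\in L(Z_x,\mathbf u)\}.$$
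3. Let $M=8dK$. Keep the first $M$ examples of the third batch that lie in $V$, or all of them if there are fewer. On $V$, let $h'$ predict from these examples by Lemma 1. Outside $V$, let $h'=h$.

The bounds on the operations follow from Lemmas 1 and 3. We estimate the error, and may assume $p>0$.

The early return in step 1 contributes $p\Pr(\mathrm{Bin}(N,p)<k-1)$. This is the probability that the last of $N+1$ examples lies in $E$ and that at most $k-1$ of the $N+1$ do. By symmetry it is at most $k/N$. From now on, condition on there being no early return. The entries of $\mathbf u$ are then independent with distribution $D(\cdot\mid E)$.

Fix $P$. Draw a $k$-tuple $\mathbf b$ of independent points from $D(\cdot\mid E)$, and a uniform index $i$. Then $(\mathbf b_{-i},b_i)$ is distributed as $(\mathbf u,x)$, where $x$ is a test point from $D(\cdot\mid E)$. The set $P\cup\{b_1,\dots,b_k\}$ does not depend on $i$ and contains at most $k$ mistakes of $h$. Part 2 of Lemma 3 gives
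$$\mathbb E\,D(E\setminus V)\le p/8.\tag{3}$$

Next fix $\mathbf u$ and the seed. Let $x_1,\dots,x_N$ be the second batch, and let $x_{N+1}$ be a test point from $D$. The set
$$Z=\{u_1,\dots,u_{k-1}\}\cup(\{x_1,\dots,x_{N+1}\}\setminus E)$$
is symmetric in these $N+1$ points. If $x_{N+1}\in V\setminus E$, then $x_{N+1}$ lies in $L(Z,\mathbf u)$ and differs from the other $N$ points. At most $K$ of the $N+1$ indices can have these two properties. Therefore
$$\mathbb E\,D(V\setminus E)\le K/N.\tag{4}$$

Finally fix $V$, and let $A$ be the number of examples of the third batch that lie in $V$. Since $A$ is binomial, $D(V)\,\mathbb E[1/(A+1)]\le1/N$. By Lemma 1, the expected measure of the mistakes of $h'$ inside $V$ is at most
$$D(V)\,\mathbb E\frac{d}{\min(A,M)+1}\le\frac dN+\frac{D(V)}{8K}.$$
By (4), the expectation of the right side is at most $d/N+p/8+1/(8N)$. Adding (3) and the contribution of the early return gives at most $p/4+2k/N$. ∎

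*Proof of Theorem 2.* Suppose first that $g$ is a fixed function. Start with $h_0=0$, and obtain $h_j$ from $h_{j-1}$ by Lemma 4 with $N=2^j$. Continue as long as $6\cdot2^j\le n$. This uses at most $n$ examples.

If $g$ is an exact witness, induction gives $\mathbb E\,\mathrm{er}(h_j)\le4k/2^j$. The last hypothesis thus has expected error at most $48k/n$ under every distribution. Lemma 2 then gives the stated error bound.

Each $h_j$ calls $h_{j-1}$ once, so the evaluation costs of the phases add. Training requires $O(n)$ evaluations, and Lemma 2 requires fewer than $n$ runs. The total is $(2d\log(n+2))^{O(d^2)}n^4$ operations. Since $(\ln n)^s\le s^sn$ for $s\ge1$, this is at most $(2d)^{O(d^2)}n^5$.

Now let $g$ be randomized. Fix $24\cdot2^dn$ independent random tapes, and let $g^*(J)$ be the most frequent answer of $g$ on $J$ with these tapes. Run the learner above with the function $g^*$. This gives the stated number of operations.

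Suppose that $g$ is a witness. The most frequent answer occurs at least $24n$ times, whereas $c|_J$ is expected at most $12n$ times. By the Chernoff bound, $\Pr(g^*(J)=c|_J)\le e^{-4n}$. For the analysis, change $g^*$ into an exact witness $\tilde g$ by flipping one bit of every invalid answer. The error bound holds for the learner that uses $\tilde g$.

To predict at $x$, either learner queries only subsets of the sample points together with $x$. There are at most $2^{n+1}$ such subsets. Thus the two learners disagree at a random $x$ with probability at most $e^{-2n}$. By Markov's inequality, except with probability $e^{-n}$ their hypotheses differ on a set of measure at most $e^{-n}$. This proves the theorem for $\delta\ge2e^{-n}$. For smaller $\delta$ the error bound is trivial. ∎

*Remark* 1. The proof needs $g$ to be valid only on subsets of the support of $D$. It therefore applies to partial concept classes [3]. For such a class of dimension less than $d$, a witness is obtained by asking, for each of the $2^d$ labelings of $d$ points, whether it is realizable. Hence the yes/no oracle of [12] permits learning from the optimal number of examples, with a polynomial number of calls whose degree does not depend on $d$.

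## 5. BOOSTING WITHOUT A LOGARITHMIC FACTOR

The following lemma is the usual lower bound argument for learning, read as an algorithm (cf. [24]).

LEMMA 5. *Let $d=\lceil m/\gamma\rceil$. An $(m,\gamma)$-weak learner $W$ for $c$ gives a $d$-witness for $c$ that calls $W$ at most $O(2^dd^3)$ times. The witness depends only on $W$, $m$, and $d$.*

*Proof.* For $y\in\{0,1\}^J$, let $q(y)$ be the expected error of $W$ on $m$ examples when the distribution is uniform on $J$ and the labels are given by $y$. The test point is absent from the sample with probability at least $1-m/d$. Hence the average of $q(y)$ over all $y$ is at least $\frac12-\frac\gamma2$. On the other hand, $q(c|_J)\le\frac12-\gamma$.

Estimate each $q(y)$ from $O(d^3)$ runs, and return a labeling with the largest estimate. With probability at least $1-2^{-d-1}$, all the estimates are accurate to within $1/(5d)\le\gamma/5$. In that case the answer is not $c|_J$. ∎

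THEOREM 3. *Let $d=\lceil m/\gamma\rceil$. There is a learner that, given $m$, $d$, access to $W$, and $n$ examples, uses a number of operations polynomial in $d$ and $n$. If $W$ is an $(m,\gamma)$-weak learner for the target, its sample complexity is*
$$O\!\left(\frac{d^5+\log(1/\delta)}{\varepsilon}\right)\quad\text{for all }\varepsilon,
\qquad
O\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)\quad\text{for }\varepsilon\le(2d)^{-d^2}.$$

*Proof.* If $n\ge(2d)^{d^2}$, use Lemma 5 and Theorem 2. The number of operations is then $n^{O(1)}$. It remains to obtain error $O((d^5+\log(1/\delta))/n)$ for smaller $n$. There a factor $\log n$ is harmless, and we use boosting with the stability argument of [10].

We may assume $\gamma=m/d$. On a sample of at most $n$ examples, perform $R=\lceil2\gamma^{-2}\ln n\rceil$ rounds. In each round, an example that has been misclassified $j$ times so far has weight $(1+\gamma)^j$. Draw $m$ examples independently in proportion to their weights and run $W$ on them. At the end, return the majority of the $R$ hypotheses.

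Each round multiplies the expected total weight by at most
$$1+\gamma(\tfrac12-\gamma)\le(1-\gamma^2/2)\sqrt{1+\gamma}.$$
An example misclassified by the majority has final weight at least $(1+\gamma)^{R/2}$. The expected number of such examples is therefore at most $ne^{-\gamma^2R/2}\le1$.

Consider a run on $t+1\le n$ examples. Deleting example $i$ can only increase the probability of each sequence of draws that avoids $i$. So the probability that the run without $i$ errs on $i$ is at most the probability that the full run draws $i$ or errs on it. The sum of the latter probabilities over $i$ is at most $mR+1$.

By symmetry, the expected error on $t$ examples is at most $(mR+1)/t$. For $n<(2d)^{d^2}$ we have $mR+1=O(d^2\log n)=O(d^5)$. Lemma 2 completes the proof. ∎

*Remark* 2. The second bound cannot be improved, even with unlimited time. Let $\gamma\le1/32$, and consider all subsets of a fixed set of $v=\lfloor m/(16\gamma)\rfloor$ points. Let $W$ answer 0 outside this set, repeat the labels it has seen, and guess otherwise. The points of the set that have probability below $1/(2v)$ have total mass at most $\frac12$. Each other point of the set is seen with probability at least $m/(4v)$. Thus $W$ has advantage at least $m/(16v)\ge\gamma$. For small $\varepsilon$ and $\delta$, every learner for this class needs $\Omega((v+\log(1/\delta))/\varepsilon)$ examples [14].

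## 6. A NECESSARY AND SUFFICIENT CONDITION FOR NONUNIFORM LEARNABILITY IN POLYNOMIAL TIME

The degree in Theorem 2 is absolute. A single polynomial-time learner can therefore try all witnesses of a given exponent, in the manner of the universal learners of [16]. We write $|\pi|$ for the length in bits of a program $\pi$.

THEOREM 4. *For every $a$ there is a polynomial-time learner $U_a$ with the following property. Let $\pi$ be a $d$-witness of exponent $a$ for $c$. There is an $n_0$, depending only on $a$, $\pi$, and $d$, such that for all $n\ge n_0$, $D$, and $\delta$, with probability at least $1-\delta$ the error of $U_a$ is*
$$O\!\left(\frac{d+|\pi|+\log(1/\delta)}n\right).$$

*Proof.* Give the pair $(\pi,d)$ the weight $s=d+|\pi|$. At most $2^s$ pairs have weight $s$. For each pair of weight at most $\log\log n$, run the learner of Theorem 2 on the first half of the sample. Cut off each call to $\pi$ after $n\ell^a$ steps, where $\ell$ is the length of its input. Replace a missing or malformed answer by the all-zero labeling. Since $d\le\log\log n$, all of this takes polynomial time.

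Let $\mu$ be the number of mistakes of a candidate hypothesis on the remaining $n'=\lceil n/2\rceil$ examples. Return a candidate that minimizes $\mu+2s$.

For a candidate with error $p$ we have $\mathbb E\,e^{n'p/2-\mu}\le1$. Also $\sum_{s\ge1}2^se^{-2s}<1$. Hence, with probability at least $1-\delta/3$, all the candidates satisfy
$$n'p/2\le\mu+2s+\ln(3/\delta).\tag{5}$$

For large $n$ the pair in the statement is included, and its calls are never cut off. By Theorem 2, with probability at least $1-\delta/3$ its error satisfies $n'p=O(d+\log(3/\delta))$. Since $\mathbb E\,e^{\mu}\le e^{2n'p}$, it also satisfies $\mu\le2n'p+\ln(3/\delta)$ with probability at least $1-\delta/3$. The minimum of $\mu+2s$ is then $O(d+|\pi|+\log(1/\delta))$. Applying (5) to the chosen candidate proves the theorem. ∎

THEOREM 5. *For a class $C$ of languages the following are equivalent:*

1. *$C$ is nonuniformly learnable in polynomial time.*
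2. *There are a number $a$ and classes $C_1,C_2,\dots$ such that $C=\bigcup_iC_i$ and every $C_i$ has a witness of exponent $a$.*
3. *There are a function $s\colon C\to\mathbb N$ and a polynomial-time learner that learns each $c\in C$ from $O((s(c)+\log(1/\delta))/\varepsilon)$ examples under every distribution.*

*In* 3, *the learning time is a fixed polynomial in $s(c)$, $1/\varepsilon$, $\log(1/\delta)$, and the length of the longest string presented.*

*Proof.* Let a learner of exponent $a$ satisfy 1. For each $c\in C$ it is an $(m,\frac14)$-weak learner with $m=l(\frac18,\frac18,c)$. For fixed $m$, the witness of Lemma 5 makes a bounded number of calls, so it also has exponent $a$. Grouping the concepts by $m$ gives 2.

Theorem 4 shows that 2 implies 3, with $s(c)=n_0+d+|\pi|$. Clearly 3 implies 1. ∎

Condition 2 is the condition of [6], with the bound on each dimension certified by an efficient algorithm. The sequence of witnesses need not be computable. The equivalence of 1 and 2 alone could also be obtained by discarding almost all the examples. Condition 3 says that this waste is never necessary.

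COROLLARY 1. *Suppose that a program $W$ of exponent $a$ is an $(m,\gamma)$-weak learner for $c$. Then, for all sufficiently small $\varepsilon$, $U_a$ learns $c$ from $O((m/\gamma+|W|+\log(1/\delta))/\varepsilon)$ examples, without being given $W$, $m$, or $\gamma$.*

*Proof.* The witness of Lemma 5 has a program of length $O(|W|+\log d)$. Apply Theorem 4. ∎

## 7. LEARNING CURVES THAT DEPEND ON THE DISTRIBUTION

We now let the bounds depend on $D$ as well as on $c$, as in [9]. We continue to require, as in [6], that the target belong to $C$. The next lemma is a uniform boundedness argument, analogous to the locking sequences of [7].

LEMMA 6. *Fix $f$, $c$, and a sequence $R(n)$. Suppose that, for every $D$, $\mathrm{er}_f(c,D,n)\le R(n)$ for all sufficiently large $n$. Then there are a finitely supported distribution $D_0$ with rational probabilities, a rational $\eta\in(0,1)$, and an $n_0$ such that*
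$$\mathrm{er}_f\bigl(c,(1-t)D_0+tQ,n\bigr)\le R(n)$$
*for all distributions $Q$, all $0\le t\le\eta$, and all $n\ge n_0$.*

*Proof.* The distributions on $X$ form a complete metric space under total variation, and $\mathrm{er}_f(c,\cdot,n)$ is continuous on it. The closed sets
$$\{D:\mathrm{er}_f(c,D,n)\le R(n)\text{ for all }n\ge j\},\qquad j=1,2,\dots,$$
cover this space. By Baire's theorem one of them has an interior point. Since the finitely supported rational distributions are dense, that point may be taken to be one of them. ∎

THEOREM 6. *Every class $C$ of languages falls under exactly one of the following cases.*

1. *For some $a$, every member of $C$ is decided with error probability at most $\frac14$ by an algorithm of exponent $a$. Then some polynomial-time learner has $\mathrm{er}_f(c,D,n)\le Ae^{-\beta n}$, with $A,\beta>0$ depending on $c$ and $D$.*
2. *Case* 1 *fails, but the conditions of Theorem* 5 *hold. Then some polynomial-time learner has $\mathrm{er}_f(c,D,n)=O(s(c)/n)$ for all $D$. Every polynomial-time learner has $\mathrm{er}_f(c,D,n)>1/(16n)$ infinitely often, for some $c\in C$ and some $D$.*
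3. *The conditions of Theorem* 5 *fail. Then for every polynomial-time learner and every positive sequence $R(n)\to0$, there are $c\in C$ and $D$ such that $\mathrm{er}_f(c,D,n)>R(n)$ infinitely often.*

*Proof.* Negating a decision algorithm gives a 1-witness. Hence the cases are exclusive and exhaustive.

*Case* 1. Enumerate all programs with clocks $b\ell^a$, so that the $j$th has $b\le j$. Run each of the first $n$ programs $n$ times on every example. Choose the first program that is wrong in at most a third of its runs on each example. Predict by the majority of $n$ fresh runs of that program, or by 0 if there is none.

Let program $j^*$ decide $c$. By Hoeffding's inequality it fails the test with probability at most $ne^{-n/72}$. Now consider $j\le j^*$. Suppose that program $j$ errs with probability above $\frac25$ at some $x$ with $D(x)>0$. Then it passes the test with probability at most $(1-D(x))^n+e^{-2n/225}$. If there is no such $x$, its majority vote has expected error at most $e^{-n/50}$. Summing over these finitely many $j$ gives the bound.

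*Case* 2. The upper bound follows by integrating the bound of Theorem 5 over $\delta$. Suppose that a learner $f$ of exponent $a$ violates the lower bound. Fix $c\in C$ and apply Lemma 6 with $R(n)=1/(16n)$. Fix $n\ge\max(n_0,1/\eta,2)$.

For $x\in X$, let $q(x)$ be the probability that $f$ errs at $x$ after $n$ examples from $D_0$. Take $t=1/n$ and let $Q$ be concentrated at $x$. Then
$$\frac1n\Bigl(1-\frac1n\Bigr)^nq(x)\le\frac1{16n},$$
so $q(x)\le\frac14$. The number $n$, the distribution $D_0$, and the labels on its support can be written into a program. That program decides $c$ and has exponent $a$. This holds for every $c\in C$, so $C$ is in case 1, a contradiction.

*Case* 3. Suppose that the assertion fails for a learner $f$ of exponent $a$ and a sequence $R$. Fix $c\in C$, apply Lemma 6, and choose $n\ge n_0$ with $R(n)\le\eta/4$. Define $W$ as follows. Given $n$ examples, replace each one independently, with probability $1-\eta$, by a correctly labeled draw from $D_0$. Then run $f$.

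For every distribution $Q$,
$$\eta\,\mathrm{er}_W(c,Q,n)\le\mathrm{er}_f\bigl(c,(1-\eta)D_0+\eta Q,n\bigr)\le\eta/4.$$
Thus $W$ is an $(n,\frac14)$-weak learner for $c$. It has a finite program and exponent $a$, so by Lemma 5 the concept $c$ has a witness of exponent $a$. There are only countably many programs. Hence condition 2 of Theorem 5 holds, a contradiction. ∎

EXAMPLE 3. Consider the finite unions of intervals of Example 1. They satisfy condition 2 of Theorem 5 and form an uncountable class, so they are in case 2. For every sufficiently large $a$, the same holds for the class of all Boolean combinations of languages with selectors of exponent $a$.

EXAMPLE 4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every class containing SAT is in case 3. This follows from the pruning argument of [2, 5, 21]. Given formulae $\varphi_y$ for $y\in\{0,1\}^d$, let $\psi_i$ be the disjunction of those with $y_i=1$, padded so that the $\psi_i$ are distinct. If a witness excludes the labeling $y$ of $\psi_1,\dots,\psi_d$, then $\varphi_y$ is not the only satisfiable formula and may be discarded. With the witness amplified as in Theorem 2, satisfiability can be decided by assigning the variables one at a time and keeping at most $2^d$ formulae after each assignment.

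## 8. CONCLUSIONS

A class of languages that can be learned in polynomial time at any rate at all can be learned in polynomial time from $O((s(c)+\log(1/\delta))/\varepsilon)$ examples, uniformly in the distribution. These classes are exactly the countable unions of classes that have witnesses of a common exponent. Both statements rest on attaining the one-inclusion bound in polynomial time of degree independent of the dimension.

In Theorem 3 the sample size is optimal only when $\varepsilon$ is small in terms of $m/\gamma$. We have not determined the best sample size of a polynomial-time learner for larger $\varepsilon$, nor the best dependence on $d$ of the running time in Theorem 2.
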